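# Near-Optimal Blind Attacks on Every Statistical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind attacker injects data into a training set without knowing the genuine data or the distribution from which they are drawn. We determine how much such an attacker must inject to make all hypotheses in a model indistinguishable. The model is any family of distributions on a standard Borel space. The malicious points may be arbitrarily correlated, and the learner knows the attacker's strategy but not its random bits.

We define a Hilbert-space factorization quantity $\Gamma_n$ of the model. With $n$ samples, the largest genuine fraction $\alpha\le 1/2$ that can be hidden lies between $c\min\{1,1/(\Gamma_n\sqrt{\log n})\}$ and $C/\Gamma_n$, for universal constants $c,C$. Each end is attained by some model. The lower end is achieved by sampling from a secret density built from a Gaussian process. Above the upper end, every blind attack leaves some hypothesis exposed. For Gaussian mean estimation and linear regression, with parameter norm at most $1/2$ and sample size polynomial in the dimension, we compute $\Gamma_n$ up to constants and find a staircase of phase transitions.

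## 1 Introduction

Most of the theory of learning from corrupted data assumes that the adversary knows the distribution of interest. This is hard to justify when the adversary is an outsider, who would first have to solve the learner's own problem. It is equally hard to justify in privacy applications, where a user may generate decoy activity without knowing what a service has recorded or wants to infer.

Beatson, Wang and Liu [1] introduced the blind attacker for these situations. They proposed choosing the malicious data to minimize the pairwise divergences between the hypotheses, and analyzed two attacks. Their uniform attack reduces the effective sample size from $n$ to order $\alpha^2n$, where $\alpha$ is the fraction of genuine data. Their mimic attack injects another member of the model. They left open whether these attacks are optimal.

We address the optimality question in the form that the privacy application requires. One attack, fixed before the truth is chosen, must protect all hypotheses at once. It then defeats every estimator under every bounded loss. The attacker's main resource is secret randomness: it may draw a random density, plant clusters or decoy models, or correlate its points in any way.

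We show that one construction is optimal for every model, up to a factor of order $\sqrt{\log n}$ in $\alpha$. It perturbs a reference density by a secret Gaussian process and samples from the result. The main work is the converse. From an arbitrary attack that gives each hypothesis even weak protection, we extract a single Hilbert–Schmidt ellipsoid that contains the whole model, up to sampling noise. The converse needs no regularity of the model or the attack, and its constants depend on neither the dimension nor $n$.

## 2 Setting and contributions

### 2.1 Setting

Let $\mathcal F=\{F_\theta:\theta\in\Theta\}$ be a family of distributions on a standard Borel space $\mathcal Z$, and fix a reference member $F_0$. Genuine data $X_1,\dots,X_n$ are i.i.d. from $F_\theta$.

A *blind attack* is any probability law $\Pi$ on $\mathcal Z^n$ that does not depend on $\theta$. It may depend on $\mathcal F$, $\alpha$ and $n$. The attacker draws $(X_1',\dots,X_n')\sim\Pi$ independently of the genuine data. The learner observes

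$$Z_i=\begin{cases}X_i&\text{with probability }\alpha,\\ X_i'&\text{with probability }1-\alpha,\end{cases}\tag{1}$$

where the coins are hidden and independent of everything else.

We compare this setting with two others from [1]. With an *informed learner*, the malicious points are i.i.d. from a fixed, known distribution $G$. An *informed attacker* may let $\Pi$ depend on $\theta$. Theorems 1 and 2 characterize what a blind attacker can hide. Theorem 3, which is elementary, does the same for the other two settings.

### 2.2 Related work

The closest work is [1], which gives sufficient conditions for particular attacks to work and no converse. Its mimic analysis pairs $F_1$ with the malicious distribution $F_2$, and $F_2$ with $F_1$. This suits a two-point bound on worst-case risk, but it does not provide one attack that protects many hypotheses.

In Huber's contamination model [2, 3], the corruption may depend on the true distribution. The same holds for the "oblivious" adversaries that Blanc, Lange, Malik and Tan [4] compare with adaptive ones, and for query forgery by users who know their own profiles [5]. These are all informed attackers in our terminology. Mendelson, Paouris and Vershynin [6] study undetectable fakes made by an adversary who sees the data.

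Factorization norms govern the cost of answering linear queries under differential privacy. Edmonds, Nikolov and Ullman [7] show that correlated Gaussian noise is nearly optimal among data-independent mechanisms under mean squared error. Nikolov and Tang [8] extend this to unbiased mechanisms and $\ell_p$ error for $p\ge2$. Our attack adapts these mechanisms, and we take from [7] the idea of reading an ellipsoid off a covariance. Related ideas appear in the theory of quasi-invariant measures [9].

Those lower bounds do not apply to injection, because the attacker pays for mass rather than variance. Repeating a few random points gives linear statistics a large variance, yet the learner can simply delete the repeats. A converse must remove every such form of useless variance, on an abstract space, without removing the signal. It must also handle sampling noise and distinguishing advantages close to one. Our proof does so by swapping two independent copies of the attack. It also uses a variant of the coupling of Haghtalab, Roughgarden and Shetty [10], and the tensor power series familiar from Krivine's proof of Grothendieck's inequality [11].

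Section 3 formulates the problem and Section 4 states the main results. Section 5 gives examples and Section 6 concludes. Proofs are in the appendix.

## 3 Background and problem formulation

### 3.1 Notation

$P_\theta$ is the law of the whole sample $Z_{1:n}$, averaged over the attacker's randomness. For a signed measure $\nu$, $\|\nu\|_1$ is the mass of $|\nu|$, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. We write $f\mu$ for the measure with density $f$ with respect to $\mu$, and $\|f\|_\mu$ for the $L^2(\mu)$ norm. Unsubscripted norms are Hilbert norms. The constants $c,C>0$ are universal unless stated otherwise.

### 3.2 Leakage

The *leakage* of an attack and the optimal leakage are

$$\Delta(\Pi)=\sup_\theta \mathrm{TV}(P_\theta,P_0),\qquad \Delta_n(\alpha)=\inf_{\Pi\text{ blind}}\Delta(\Pi).$$

For every prior and every loss with values in $[0,1]$, the data reduce the Bayes risk by at most $\Delta(\Pi)$. In particular, on a $2\delta$-separated set $\mathcal V\subset\Theta$, every estimator errs by at least $\delta$ with worst-case probability at least $1-1/|\mathcal V|-\Delta(\Pi)$. Conversely, leakage close to one means that some hypothesis can be told from $F_0$ almost without error.

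The *hiding threshold* $\alpha_n^*$ is the supremum of those $\alpha\le1/2$ for which some blind attack has leakage at most $1/4$.

### 3.3 The hiding number

A *decomposition of size $t$* consists of a probability measure $\mu$ and a measurable map $\varphi:\mathcal Z\to\ell^2$ with $\int\|\varphi\|^2d\mu\le1$, such that for every $\theta$

$$F_\theta-F_0=\big(\langle a_\theta,\varphi\rangle+b_\theta\big)\mu+c_\theta,\qquad \|a_\theta\|\le t,\quad \|b_\theta\|_\mu\le \frac t{\sqrt n},\quad \|c_\theta\|_1\le \frac tn.\tag{2}$$

Here $a_\theta\in\ell^2$, $b_\theta$ is a function, and $c_\theta$ is a signed measure. The *hiding number* $\Gamma_n=\Gamma_n(\mathcal F)$ is the infimum of such $t$. It is at most $2n$.

The first term of (2) ranges over a Hilbert–Schmidt ellipsoid, which secret randomness can mask. The second is masked by sampling noise. The third is too rare to be observed.

## 4 Main results

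### 4.1 Blind attacker

Take a decomposition, and center $\varphi$ so that $\int\varphi\,d\mu=0$. The *Gaussian attack* draws a secret sequence $\xi$ of independent standard normal variables and sets

$$g_\xi=\frac{1+\|\varphi\|}{\int(1+\|\varphi\|)\,d\mu}+\frac{\sum_j\xi_j\varphi_j}{\sqrt{24\log n}},\qquad G_\xi=\frac\mu2+\frac{(g_\xi)_+\,\mu}{2\int(g_\xi)_+\,d\mu}.\tag{3}$$

It then draws its $n$ points i.i.d. from $G_\xi$.

**Theorem 1 (Gaussian attack).** *Let $n\ge2$ and $\alpha\le1/2$. The Gaussian attack built from a decomposition of size $t$ has leakage at most*

$$15\,\alpha t\sqrt{\log n}+2\sqrt{\alpha t}+1/n.$$

The proof absorbs $a_\theta$ into a small shift of $\xi$. Our main theorem says that no attack does much better.

**Theorem 2 (Converse for all blind attacks).** *Let $n\ge1$, $\alpha\in(0,1)$ and $\eta\in(0,1]$. If some blind attack has leakage at most $1-\eta$, then $\alpha\Gamma_n\le C\eta^{-9/2}$. Equivalently,*

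$$\Delta_n(\alpha)\ge1-C(\alpha\Gamma_n)^{-2/9}.$$

The proof interleaves two attacked datasets and discards each point that was too predictable from the earlier ones. Linear statistics of the remaining points have a covariance consisting of sampling noise plus a part of bounded trace. Swapping the two copies of the attack leaves the filter unchanged and reverses the sign of the malicious contribution, which isolates the signal. Finally, we undo the effect of the filter on the signal with a power series.

**Corollary 2.1 (Hiding threshold).** *For every family and every $n\ge8$,*

$$c\min\Big\{1,\frac1{\Gamma_n\sqrt{\log n}}\Big\}\le\alpha_n^*\le\frac C{\Gamma_n}.$$

*Along any sequence of problems with $n\to\infty$ and $\alpha\le1/2$, the optimal leakage tends to $0$ if $\alpha\Gamma_n\sqrt{\log n}\to0$, and to $1$ if $\alpha\Gamma_n\to\infty$.*

Condition (2) is preserved by convex combinations. Applying both theorems to all the distributions that a given attack protects therefore yields the following.

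**Corollary 2.2 (Universality).** *Fix $n\ge2$, $F_0$, $\varepsilon,\eta\in(0,1)$, and any blind attack at genuine fraction $\alpha$. Let $\mathcal H$ be the set of all distributions whose attacked sample is within total variation $1-\eta$ of $P_0$. At any genuine fraction $\alpha'\le c\,\varepsilon^2\eta^{9/2}\alpha/\sqrt{\log n}$, a single Gaussian attack has leakage at most $\varepsilon+1/n$ on the convex hull of $\mathcal H$.*

**Remarks.** Weak protection can thus be upgraded to strong protection, and extended to all mixtures, by a conditionally i.i.d. attack. Section 5 shows that neither inequality in Corollary 2.1 can be improved in general.

When $\mathcal Z$ and $\Theta$ are finite, the converse does not require the learner to know $\Pi$. The average advantage of tests $\psi_\theta$ under a prior $\pi$ is linear in $\Pi$ and linear in $(\pi_\theta\psi_\theta)_\theta$. By the minimax theorem, one prior and one collection of tests achieve average advantage at least $\Delta_n(\alpha)$ against every blind attack.

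### 4.2 Informed learner and informed attacker

Let $\Lambda_n\ge\Gamma_n$ be the infimum of the sizes of decompositions with $a_\theta=0$ for all $\theta$. Let $S_n$ be the infimum of those $t$ for which some probability measure $\mu$ satisfies $\|(F_\theta-t\mu)_+\|_1\le t/n$ for all $\theta$.

**Theorem 3 (The other two settings).** *Let $\alpha\le1/2$.*

*(i) With an informed learner, the optimal leakage is at most $4\alpha\Lambda_n+\sqrt{2\alpha\Lambda_n}$. Leakage at most $1-\eta$ requires $\alpha\Lambda_n\le C\log(2/\eta)$.*

*(ii) With an informed attacker, the optimal leakage is at most $2\alpha S_n$. Leakage at most $1-\eta$ requires $\alpha S_n\le8/\eta$.*

**Remarks.** Each setting has its own geometry in the space of densities. Up to rare events, a public attack hides an $L^2$ ball of radius about $1/(\alpha\sqrt n)$. Secret randomness adds a Hilbert–Schmidt ellipsoid of size about $1/\alpha$. Knowledge of $\theta$ hides an $L^\infty$ ball of radius about $1/\alpha$.

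## 5 Hiding thresholds under blind attack

In Sections 5.1 and 5.2 we fix an integer $J\ge1$ and assume $d\ge J$, $n\le d^J$ and $0<r\le1/2$. The parameter set is $\{\theta\in\mathbb R^d:\|\theta\|\le r\}$. The symbol $\asymp$ hides constants that depend only on $J$.

### 5.1 Mean estimation

**Proposition 1 (Gaussian mean).** *For $F_\theta=N(\theta,I_d)$,*

$$\Gamma_n\asymp\max_{1\le k\le J}\ r^k\sqrt{\min\{n,d^k\}},\qquad \Lambda_n\asymp r\sqrt n.\tag{4}$$

For $r=1/2$, Theorems 2 and 3 give $\alpha_n^*\asymp n^{-1/2}\asymp1/\Gamma_n$. No blind attack then improves on injecting i.i.d. $N(0,I_d)$ points by more than a constant factor, and the quantity $\alpha^2n$ from [1] decides whether hiding is possible. In contrast, taking $\mu=F_0$ shows that $S_n\le\exp(1/8+\sqrt{(\log n)/2})$. Blindness therefore costs the attacker a factor $n^{1/2-o(1)}$.

For smaller $r$, secret randomness matters. Suppose $r\sqrt d\ge1$ and $1\le k<J$. Then

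$$\Gamma_n\asymp\begin{cases}(r\sqrt d)^k,& d^k\le n\le d^k/r^2,\\ r^{k+1}\sqrt n,& d^k/r^2\le n\le d^{k+1}.\end{cases}$$

In the first range, more data do not change the order of the hiding number. In the second, the Gaussian attack masks the first $k$ moments, and $\Gamma_n$ is smaller than $\Lambda_n$ by a factor of order $r^k$.

### 5.2 Linear regression

**Proposition 2 (Linear regression).** *Let $F_\theta$ be the law of $(x,y)$, where $x\sim N(0,I_d)$ and $y\mid x\sim N(\langle\theta,x\rangle,1)$. Then (4) holds.*

Here the attacker may choose both the covariates and the responses of its points.

### 5.3 The logarithmic factor is necessary

**Proposition 3 (Hiding a fixed bit).** *Let $F_0$ be uniform on $\{\pm1\}^d$, let $F_j=(1+z_j)F_0$ for $j=1,\dots,d$, and let $n=16d^2\,16^d$. Then $\Gamma_n\le\sqrt d$ and*

$$\alpha_n^*\le \frac{16}d\le \frac{C}{\Gamma_n\sqrt{\log n}}.$$

The obstruction is that an attacker can add points but cannot remove them.

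## 6 Discussion

We have characterized, up to a factor of order $\sqrt{\log n}$, how much a blind attacker must inject to hide an arbitrary model. Within that factor, no strategy improves on a secret Gaussian perturbation of a fixed density.

The results concern the point at which information begins to leak. Above that point, Theorem 2 shows that some hypothesis is exposed, but it does not provide an estimator of $\theta$ or determine the minimax risk for a prescribed loss. That question remains open. So does the search for a finer quantity that accounts for nonnegativity and gives $\alpha_n^*$ up to constants.

## Appendix

### A Proof of Theorem 1

Write $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ for densities $p,q$ with respect to a dominating measure. We use the standard bound $\mathrm{TV}(P^n,Q^n)^2\le nH^2(P,Q)$.

**Lemma 1.** *Let $P,Q$ be probability measures with $Q\ge\mu/4$ and $P-Q=b\mu+\nu$. Then $\mathrm{TV}(P^n,Q^n)\le4\sqrt n\|b\|_\mu+\sqrt{2n\|\nu\|_1}$.*

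*Proof.* Identify the measures with their densities. We have $H^2\le\int(p-q)^2/(p+q)$. Where $|\nu|\le|b|\mu$, the integrand is at most $16b^2\mu$. Elsewhere it is at most $|p-q|\le2|\nu|$. ∎

We first center the decomposition. Subtract from $\varphi$ and $b_\theta$ their $\mu$-means, and replace $c_\theta$ by $c_\theta-c_\theta(\mathcal Z)\mu$. The identity in (2) still holds because $F_\theta-F_0$ has total mass zero. The bounds also hold, except that now $\|c_\theta\|_1\le2t/n$.

Put $\kappa=(24\log n)^{-1/2}\le1/4$. The series in (3) converges in $L^2(\mu)$ almost surely, and $\int g_\xi\,d\mu=1$. The first term of $g_\xi$ is at least $\|\varphi\|/2$. At each point, the second term is a centered normal variable with standard deviation $\kappa\|\varphi\|$. Hence the negative mass $e_\xi=\int(g_\xi)_-\,d\mu$ satisfies

$$\mathbb E e_\xi\le\kappa e^{-1/(8\kappa^2)}\int\|\varphi\|\,d\mu\le \frac1{4n^3}.$$

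Taking the positive part and renormalizing each change $g_\xi\mu$ by mass $e_\xi$. Thus $\|G_\xi-\tfrac12(1+g_\xi)\mu\|_1\le e_\xi$.

Fix $\theta$ and let $v=2\alpha a_\theta/((1-\alpha)\kappa)$. The laws of $\xi$ and $\xi+v$ are within total variation $\|v\|/2\le2\alpha t/\kappa$. We can therefore couple two standard normal sequences so that $\xi'=\xi+v$, except with probability at most $2\alpha t/\kappa$.

Consider $P=\alpha F_\theta+(1-\alpha)G_\xi$ and $Q=\alpha F_0+(1-\alpha)G_{\xi'}\ge\mu/4$. When $\xi'=\xi+v$, the terms in $a_\theta$ cancel and

$$P-Q=\alpha b_\theta\mu+\nu,\qquad\|\nu\|_1\le2\alpha t/n+e_\xi+e_{\xi'}.$$

Convexity of total variation, Lemma 1 and Jensen's inequality give

$$\mathrm{TV}(P_\theta,P_0)\le\frac{2\alpha t}\kappa+4\alpha t+\sqrt{4\alpha t+n^{-2}}\le15\alpha t\sqrt{\log n}+2\sqrt{\alpha t}+\frac1n.\qquad∎$$

### B Proof of Theorem 2

Randomly permuting the sample cannot increase total variation, and it has the same effect in law as randomly permuting the attacker's list. We may therefore assume that $\Pi$ is exchangeable. Let $\mu$ be the law of $Z_1$ under $P_0$, so that $\alpha F_0\le\mu$. Set

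$$K=4/\eta,\qquad L=\lceil64/\eta^3\rceil,\qquad V_\theta=F_\theta-F_0.$$

The hypothesis says that $P_\theta(E)+P_0(E^c)\ge\eta$ for every event $E$ and every $\theta$.

#### B.1 Domination

**Lemma 2.** *For each $\theta$ there is a measure $\omega_\theta$ of mass at most $8/\eta$ such that $n\alpha F_\theta\le nK\mu+\omega_\theta$.*

*Proof.* Let $B$ be the positive set in a Hahn decomposition of $\alpha F_\theta-K\mu$. Let $\omega_\theta$ be the restriction of $n\alpha F_\theta$ to $B$, and suppose its mass is $k>0$. Let $N$ be the number of sample points in $B$.

Under $P_0$ we have $\mathbb EN=n\mu(B)\le k/K$, so $P_0(N\ge k/2)\le\eta/2$. Under $P_\theta$, the number of genuine points in $B$ is binomial with mean $k$, so $P_\theta(N<k/2)\le4/k$ by Chebyshev's inequality. Hence $\eta\le\eta/2+4/k$. ∎

#### B.2 The filter

Given $Z,Z'\in\mathcal Z^n$ and $\sigma\in\{\pm1\}^n$, define their *interleaving* $Y_{1:n}$ as follows. The point $Y_i$ is the next unused entry of $Z$ if $\sigma_i=1$, and the next unused entry of $Z'$ otherwise.

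In the *null experiment*, $Z$, $Z'$ and $\sigma$ are independent, $Z,Z'\sim P_0$, and $\sigma$ is uniform. Write $\mathbb E_0$ for expectation in this experiment, $R$ for the law of $Y$, and $\rho_i$ for the conditional law of $Y_i$ given $Y_{1:i-1}$. Then $\mathbb E_0\rho_i=\mu$.

Let $p_i(z)=p_i(z;Y_{1:i-1})$ be the indicator that $d(L\mu)/d(\rho_i+L\mu)\ge1/2$ at $z$. Since $\mathcal Z$ is standard Borel, we can fix a jointly measurable version that is defined for all histories. Then

$$p_i\rho_i\le L\mu,\qquad L(1-p_i)\mu\le\rho_i.$$

Taking expectations in the second inequality gives $\mathbb E_0[1-p_i(z)]\le1/L$ outside a fixed $\mu$-null set of points $z$. Redefine $p_i=1$ on that set. The first inequality still holds almost surely in the null experiment, because $\rho_i$ almost surely gives that set no mass. With $\bar p=\frac1n\sum_ip_i\in[0,1]$, we obtain

$$\mathbb E_0(1-\bar p(z))^2\le1/L\quad\text{for every }z.\tag{5}$$

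For a function $h$, define

$$T(h)=\sum_{i=1}^n\sigma_i\,p_i(Y_i)\,h(Y_i),\qquad q(h)=\mathbb E_0T(h)^2.$$

The filter does not use $\sigma$, and none of these objects depends on $\theta$.

#### B.3 The covariance after filtering

**Lemma 3.** *There is a map $\psi:\mathcal Z\to\ell^2$ with $\int\|\psi\|^2d\mu\le1$ such that, for all $h\in L^2(\mu)$,*

$$q(h)\le CL^2n^2\Big\|\int h\psi\,d\mu\Big\|^2+CLn\|h\|_\mu^2.$$

*Proof.* Put $m=2(L+1)n$. We first show that any orthonormal $e_1,\dots,e_k\in L^2(\mu)$ satisfy

$$\sum_{j\le k}q(e_j)\le25m^2+400mk.\tag{6}$$

Write $e=(e_1,\dots,e_k)$. Whatever the signs $\sigma_i$ are,

$$\Big(\sum_jT(e_j)^2\Big)^{1/2}\le U:=\sup_{\|u\|=1}\sum_ip_i(Y_i)\,|\langle u,e(Y_i)\rangle|.$$

The variable $U$ depends only on $Y$, which we now generate from an i.i.d. sequence $W_1,W_2,\ldots\sim\mu$. To generate $Y_i$, run trials. Each trial takes the next unused $W_l$ and has three exclusive outcomes:

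- With probability $\frac1{L+1}\frac{d(p_i\rho_i)}{d\mu}(W_l)$, set $Y_i=W_l$.
- With probability $\frac1{L+1}\int(1-p_i)\,d\rho_i$, draw $Y_i$ from the normalization of $(1-p_i)\rho_i$.
- Otherwise, try again.

Given the past, each trial succeeds with probability exactly $1/(L+1)$, and upon success $Y_i\sim\rho_i$. Let $\tau$ be the total number of trials. The points $Y_i$ with $p_i(Y_i)=1$ form a subsequence of $W_1,\dots,W_\tau$.

Markov's inequality gives $\Pr(\tau>m)\le1/2$. Since the success indicators are i.i.d., $\Pr(\tau>jm)\le2^{-j}$ for all integers $j\ge0$. Let

$$U_j=\sup_{\|u\|=1}\sum_{l=jm+1}^{(j+1)m}|\langle u,e(W_l)\rangle|.$$

Then $U\le\sum_{j\ge0}\mathbf 1\{\tau>jm\}U_j$, and $U_j$ is independent of the event $\{\tau>jm\}$. Hence

$$\|U\|_{L^2}\le\|U_0\|_{L^2}\sum_{j\ge0}2^{-j/2}\le3.5\,\|U_0\|_{L^2}.$$

For each unit vector $u$, the sum defining $U_0$ has mean at most $m$. We bound its fluctuation in $L^2$ by symmetrization, and then remove the absolute values by the contraction principle. Each step costs a factor $2$ [12, Lemma 6.3 and Theorem 4.12]. With independent uniform signs $\epsilon_l$, this gives

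$$\|U_0\|_{L^2}\le m+4\Big(\mathbb E\Big\|\sum_{l\le m}\epsilon_le(W_l)\Big\|^2\Big)^{1/2}=m+4\sqrt{mk},$$

and (6) follows.

Since $q(h)\le n^2\|h\|_\mu^2$, the form $q$ is represented by a bounded positive operator on $L^2(\mu)$. Consider its spectral subspace for $(800m,\infty)$. Orthonormal vectors in this subspace satisfy $\sum_{j\le k}q(e_j)\ge800mk$, so (6) gives $\sum_{j\le k}q(e_j)\le50m^2$. The subspace is therefore finite-dimensional, and its eigenvalues $\lambda_j$ sum to at most $50m^2$.

Let $f_j$ be corresponding orthonormal eigenfunctions, and set $\psi_j=f_j\sqrt{\lambda_j/(50m^2)}$. Then $q(h)\le50m^2\|\int h\psi\,d\mu\|^2+800m\|h\|_\mu^2$. ∎

#### B.4 Swapping the two attacks

**Lemma 4.** *For each $\theta$ there is a probability density $\ell_\theta\le16/\eta^3$ with respect to $R$ such that the function $w_\theta(z)=\mathbb E_0[\ell_\theta(Y)\,\bar p(z)]$ satisfies, for every bounded measurable $h$,*

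$$\Big(n\alpha\int hw_\theta\,dV_\theta\Big)^2\le\frac{24}{\eta^2}\Big(Kq(h)+n\alpha\int h^2\,d(F_\theta+F_0)\Big).\tag{7}$$

*Proof.* Take four independent streams: an i.i.d. sequence $X$ from $F_\theta$, an i.i.d. sequence $X^0$ from $F_0$, and two lists $A,\tilde A\sim\Pi$. Give them independent Poisson clocks with rates $\alpha,\alpha,1-\alpha,1-\alpha$. A stream emits its next entry whenever its clock rings. Only the first $n$ entries of any stream will be used.

Let $Y$ be the first $n$ emissions overall. We pair the streams in two ways.

- Let $Z$ be the first $n$ emissions of $\{X,A\}$, and $Z'$ those of $\{X^0,\tilde A\}$. Put $\sigma_i=1$ if $Y_i$ comes from $X$ or $A$, and $\sigma_i=-1$ otherwise.
- Let $\tilde Z$ be the first $n$ emissions of $\{X,\tilde A\}$, and $\tilde Z'$ those of $\{X^0,A\}$. Put $\tilde\sigma_i=1$ if $Y_i$ comes from $X$ or $\tilde A$, and $\tilde\sigma_i=-1$ otherwise.

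In a superposition of independent Poisson processes, the sources of successive points are i.i.d. and independent of the arrival times. Together with exchangeability of $\Pi$, this shows that both $(Z,Z',\sigma)$ and $(\tilde Z,\tilde Z',\tilde\sigma)$ have law $P_\theta\otimes P_0\otimes\mathrm{Unif}$. Both triples have the same interleaving $Y$.

*A symmetric event.* Let $E$ be the negative set in a Hahn decomposition of $P_\theta-KP_0$. Then $P_0(E^c)\le1/K$, so $P_\theta(E)\ge\eta/2$. Define

$$\Omega=\{Z\in E,\ \tilde Z\in E\}.$$

Given the stream $X$ and its clock, $Z$ and $\tilde Z$ are i.i.d. By Jensen's inequality, $\Pr(\Omega)\ge P_\theta(E)^2\ge\eta^2/4$.

Since $P_\theta\le KP_0$ on $E$, every measurable $f\ge0$ satisfies

$$\mathbb E[\mathbf 1_\Omega f(Y,\sigma)]\le K\,\mathbb E_0f(Y,\sigma),\qquad \mathbb E[\mathbf 1_\Omega f(Y,\tilde\sigma)]\le K\,\mathbb E_0f(Y,\sigma).\tag{8}$$

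In particular, the law of $Y$ given $\Omega$ has a density $\ell_\theta\le4K/\eta^2=16/\eta^3$ with respect to $R$. For this choice, $w_\theta(z)=\mathbb E[\bar p(z)\mid\Omega]$.

*Cancellation.* Let $T$ and $\tilde T$ be the statistic $T(h)$ computed from $(Y,\sigma)$ and from $(Y,\tilde\sigma)$. Each malicious point has the same weight $p_i(Y_i)$ in both, and opposite signs. Therefore

$$T+\tilde T=2\sum_i\chi_i\,p_i(Y_i)\,h(Y_i),$$

where $\chi_i$ is $1$ for emissions of $X$, $-1$ for emissions of $X^0$, and $0$ otherwise.

Condition on the sources and values of the first $i-1$ emissions. The function $p_i$ is then fixed. The next source is $X$ or $X^0$ with probability $\alpha/2$ each, and the next entries of these two streams are fresh draws from $F_\theta$ and $F_0$. So the $i$th summand has conditional mean $\frac\alpha2\int p_ih\,dV_\theta$, and conditional second moment at most $\frac\alpha2\int h^2d(F_\theta+F_0)$. Subtracting the conditional means leaves a sum $M$ of martingale differences, and

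$$T+\tilde T=n\alpha\int\bar p\,h\,dV_\theta+2M,\qquad\mathbb EM^2\le\frac{n\alpha}2\int h^2\,d(F_\theta+F_0).$$

Now take expectations given $\Omega$. The Cauchy–Schwarz inequality and (8) yield

$$\Big(n\alpha\int hw_\theta\,dV_\theta\Big)^2=\big(\mathbb E[T+\tilde T-2M\mid\Omega]\big)^2\le\frac{3}{\Pr(\Omega)}\big(2Kq(h)+4\,\mathbb EM^2\big).$$

This implies (7). ∎

#### B.5 Removing the filter

Insert Lemmas 2 and 3 and the bound $\alpha F_0\le\mu$ into (7). For every bounded $h$,

$$\Big(n\alpha\int hw_\theta\,dV_\theta\Big)^2\le C\Big(\frac{n^2}{\eta^{9}}\Big\|\int h\psi\,d\mu\Big\|^2+\frac n{\eta^{6}}\|h\|_\mu^2+\frac1{\eta^{2}}\|h\|_{\omega_\theta}^2\Big).$$

So the linear functional on the left factors, with norm at most $\sqrt C$, through the map

$$h\mapsto\Big(\eta^{-9/2}n\int h\psi\,d\mu,\ \ \eta^{-3}\sqrt n\,h,\ \ \eta^{-1}h\Big)\in\ell^2\oplus L^2(\mu)\oplus L^2(\omega_\theta).$$

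Apply the Riesz representation theorem and divide by $n\alpha$. For the third component, use $\|f\omega_\theta\|_1\le\sqrt{8/\eta}\,\|f\|_{\omega_\theta}$. With $t=C\eta^{-9/2}/\alpha$, we obtain

$$w_\theta V_\theta=\big(\langle a_\theta,\psi\rangle+b_\theta\big)\mu+c_\theta,\qquad\|a_\theta\|\le t,\quad\|b_\theta\|_\mu\le\frac t{\sqrt n},\quad\|c_\theta\|_1\le\frac tn.\tag{9}$$

It remains to divide by $w_\theta$ while keeping the feature map independent of $\theta$. In the separable Hilbert space $L^2(R)$, define

$$s_\theta=\sqrt{\eta^3/32}\;\ell_\theta,\qquad v(z)=\sqrt{32/\eta^3}\;(1-\bar p(z)).$$

Since $\ell_\theta$ is a density bounded by $16/\eta^3$, we have $\|s_\theta\|^2\le1/2$. By (5), $\|v(z)\|^2\le1/2$. Moreover $1-w_\theta(z)=\langle s_\theta,v(z)\rangle$. Thus $w_\theta\ge1/2$ everywhere, and

$$\frac1{w_\theta(z)}=\sum_{k\ge0}\langle s_\theta,v(z)\rangle^k=\langle\mathbf s_\theta,\mathbf v(z)\rangle,\qquad\mathbf s_\theta=\bigoplus_{k\ge0}s_\theta^{\otimes k},\quad\mathbf v(z)=\bigoplus_{k\ge0}v(z)^{\otimes k}.$$

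Both $\mathbf s_\theta$ and $\mathbf v(z)$ have squared norm at most $2$.

Set $\varphi=\psi\otimes\mathbf v/\sqrt2$, and embed its separable target space in $\ell^2$. This map does not depend on $\theta$, and $\int\|\varphi\|^2d\mu\le1$. Dividing (9) by $w_\theta$ gives

$$V_\theta=\Big(\big\langle\sqrt2\,a_\theta\otimes\mathbf s_\theta,\ \varphi\big\rangle+\frac{b_\theta}{w_\theta}\Big)\mu+\frac{c_\theta}{w_\theta}.$$

This is a decomposition of size $2t$. Hence $\alpha\Gamma_n\le C\eta^{-9/2}$. ∎

### C Proof of Theorem 3

(i) For the upper bound, take $G=\mu$ and apply Lemma 1.

For the converse, let $P=\alpha F_\theta+(1-\alpha)G$ and $\mu=Q=\alpha F_0+(1-\alpha)G$. The Hellinger affinity bounds the overlap, so $\eta\le(1-H^2/2)^n$ and $nH^2\le2\log(1/\eta)$. On $\{p\le4q\}$ we have $(p-q)^2\le9q(\sqrt p-\sqrt q)^2$. On its complement, $p-q\le3(\sqrt p-\sqrt q)^2$. Thus $\alpha(F_\theta-F_0)=b\mu+\nu$ with $\|b\|_\mu\le3H$ and $\|\nu\|_1\le3H^2$, which proves the claim.

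(ii) Let $(t,\mu)$ be admissible in the definition of $S_n$. We may assume $\alpha t\le1$. Inject i.i.d. points from the normalization $G_\theta$ of $(\mu-\alpha F_\theta)_+$.

Put $x=\|(\alpha F_\theta-\mu)_+\|_1\le\alpha t/n$. The measure $(\mu-\alpha F_\theta)_+$ has mass $1-\alpha+x$, and adding $\alpha F_\theta$ to it gives $\mu+(\alpha F_\theta-\mu)_+$. Hence $\|\alpha F_\theta+(1-\alpha)G_\theta-\mu\|_1\le2x$. Every $P_\theta$ is therefore within total variation $\alpha t$ of $\mu^n$.

The converse is Lemma 2, whose proof did not use blindness. ∎

### D Proofs of Propositions 1 and 2

**Upper bounds.** Let $\mathrm{He}_k$ be the Hermite polynomials. In both models, $dF_\theta/dF_0-1=\sum_{k\ge1}u_{\theta,k}$, where

$$u_{\theta,k}=\frac{\|\theta\|^k}{k!}\mathrm{He}_k\Big(\frac{\langle\theta,x\rangle}{\|\theta\|}\Big)\ \ \text{(mean)},\qquad u_{\theta,k}=\frac{\langle\theta,x\rangle^k}{k!}\mathrm{He}_k(y)\ \ \text{(regression)}.$$

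These terms are orthogonal in $L^2(F_0)$. Their squared norms are $\|\theta\|^{2k}/k!$ and $(2k-1)!!\,\|\theta\|^{2k}/k!$ respectively, and both are at most $(2r^2)^k$. As $\theta$ varies, $u_{\theta,k}$ stays in a fixed subspace of dimension $D_k\le d^k$.

Take $\mu=F_0$. For each $k<J$ with $d^k\le n$, include in $\varphi$ an orthonormal basis of the $k$th subspace, divided by $\sqrt{JD_k}$. Put all other terms in $b_\theta$. This gives the upper bound on $\Gamma_n$. Putting every term in $b_\theta$ gives $\Lambda_n\le Cr\sqrt n$.

**Lower bounds.** In both models $\sup_\theta\|F_\theta-F_0\|_1\ge cr$. By (2), this supremum is at most $3\Gamma_n$ and at most $2\Lambda_n/\sqrt n$. Thus $\Lambda_n\ge cr\sqrt n$ and

$$\Gamma_n\ge cr.\tag{10}$$

Let $\lambda$ be uniform on $\{\pm1\}^d$, and write $sz$ for the coordinatewise product.

**Lemma 5.** *Suppose a Markov kernel sends $F_0$ to $\lambda$ and, for each $s\in\{\pm1\}^d$, sends some member of $\mathcal F$ to $(1+u(sz))\lambda(dz)$. Suppose that all $D=\binom dk$ Fourier coefficients of $u$ of degree $k$ equal $\beta$. Then*

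$$11\,\Gamma_n\ge|\beta|\sqrt{D\min\{n,D\}}-3^k\|u\|_\lambda.$$

*Proof.* A Markov kernel sends a decomposition of size $t$ to another of size $t$, with $\varphi$ and $b_\theta$ replaced by their conditional expectations given the output. So we may take a decomposition of size $t$ on the cube.

Put $m=\min\{n,D\}$ and

$$h_0(z)=\mathrm{sign}(\beta)\sqrt{m/D}\sum_{|S|=k}\prod_{i\in S}z_i,\qquad h=h_0\mathbf 1\{|h_0|\le n\}.$$

We have $\|h\|_\lambda^2\le n$ and $\int|h-h_0|\,d\lambda\le m/n\le1$. Hence every Fourier coefficient of $h$ is at most $2$ in absolute value. Bonami's inequality $\|h_0\|_{L^4}\le3^{k/2}\|h_0\|_{L^2}$ [13] gives $\|h-h_0\|_\lambda\le\|h_0\|_{L^4}^2/n\le3^k$. Therefore

$$\int hu\,d\lambda\ge|\beta|\sqrt{Dm}-3^k\|u\|_\lambda.$$

Let $B=\{z:\mu(z)\le2\lambda(z)\}$, so that $\lambda(B)\ge1/2$, and let $g=\mathbf 1_B\,d\mu/d\lambda\le2$. Integrate the decomposition for $s$ against $h(sz)\mathbf 1_B(z)$, and average over uniform $s$. The left side becomes $\lambda(B)\int hu\,d\lambda$. By Parseval's identity, the first term on the right is at most

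$$t\Big(\mathbb E_s\Big\|\int h(sz)\varphi(z)g(z)\,d\lambda\Big\|^2\Big)^{1/2}\le2t\Big(\int\|\varphi\|^2g^2\,d\lambda\Big)^{1/2}\le2\sqrt2\,t.$$

The second term is at most $\sqrt2\,t$ by Cauchy–Schwarz. The third is at most $t$, since $|h|\le n$. Hence $\int hu\,d\lambda\le11t$. ∎

We apply the lemma to the parameters $\theta=rs/\sqrt d$. A Markov kernel cannot increase $\chi^2$ divergence, so $\|u\|_\lambda\le Cr$ in both cases below.

For mean estimation, the kernel outputs the coordinatewise signs of $x$. Then $\beta=\tau^k$, where $\tau=\Pr(|N(0,1)|\le r/\sqrt d)\ge r/(2\sqrt d)$.

For regression, the kernel outputs the signs of $x$ with probability $\frac12(1+\cos(y+\pi/4))$, and fresh uniform signs otherwise. It sends $F_0$ to $\lambda$, and the required symmetry in $s$ follows by flipping coordinates of $x$. For $s=(1,\dots,1)$ and $|S|=k$, independence of the coordinates gives

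$$\mathbb E\Big[e^{\mathrm iy}\prod_{j\in S}\mathrm{sign}(x_j)\Big]=(\mathrm i\tau)^k\exp\Big(-\frac{1+r^2(d-k)/d}2\Big),$$

where now $\tau=\mathbb E\sin(r|N(0,1)|/\sqrt d)\ge r/(2\sqrt d)$. Since $|\mathrm{Re}(e^{\mathrm i\pi/4}\mathrm i^k)|=1/\sqrt2$, we get $|\beta|\ge\tau^k/6$.

In both cases, $\binom dk\ge(d/k)^k$ yields

$$11\,\Gamma_n\ge c_J\,r^k\sqrt{\min\{n,d^k\}}-C_J\,r\qquad(1\le k\le J).$$

By (10), the last term can be absorbed into the left side. ∎

### E Proof of Proposition 3

The choice $\mu=F_0$ and $\varphi(z)=z/\sqrt d$ shows that $\Gamma_n\le\sqrt d$. Also $\log n\le Cd$. It remains to show that an attack with leakage at most $1/4$ has $\alpha\le16/d$. We may assume $\alpha\ge1/d$.

Let $g^{(j)}$ be the empirical density of the sample with respect to $F_0$ when the truth is $F_j$. Couple these samples by using the same coins and the same malicious points. For each $z$, the variable $g^{(j)}(z)-g^{(0)}(z)-\alpha z_j$ has mean zero and variance at most $4^d/n$.

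Let $U$ be an independent uniform variable on $[0,1]$, and put $N^{(j)}(z)=\lfloor g^{(j)}(z)/\alpha+U\rfloor$. This is a nonnegative integer-valued function on the cube, with average at most $1/\alpha+1$. Regard $z_j$ as a function on the cube as well. A union bound over $z$ gives

$$\Pr\big(N^{(j)}\ne N^{(0)}+z_j\big)\le\frac{4^d}{\alpha\sqrt n}\le\frac14.$$

Together with the leakage bound, this shows that the finitely supported law $\rho$ of $N^{(0)}$ is within total variation $1/2$ of its translate by $z_j$. Therefore

$$\sum_{j=1}^d\sum_N\min\{\rho(N),\rho(N+z_j)\}\ge\frac d2\sum_N\rho(N).$$

We finish with a density argument in the spirit of [14]. Write both sides as integrals over the level sets of $\rho$. Some nonempty level set $W$ then spans at least $d|W|/2$ edges of the form $\{N,N+z_j\}$. Repeatedly deleting vertices of degree less than $d/2$ leaves a nonempty graph. In that graph every vertex has neighbors in at least $d/4$ distinct directions $j$.

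Start at any vertex $N_0$ of this graph, and let $z$ be uniform on the cube. Repeat the following step $\lceil d/4\rceil$ times. Choose an unused direction $j$ and a neighbor of the current vertex in that direction. Reveal $z_j$, and move to the neighbor if this lowers the value at $z$.

Each step lowers the value by one with probability $1/2$, and the final value is nonnegative. Hence

$$d/8\le\mathbb E_zN_0(z)\le1/\alpha+1\le2/\alpha.\qquad∎$$
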